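# On the limits of the convergence guarantees for the sparse possibilistic c-means algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how far the convergence results for the sparse possibilistic c-means (SPCM) algorithm can be extended, in terms of its sparsity parameters $p$ and $K$. The scale parameter is fixed and the initial point is arbitrary. The known range of $K$ in which an active set carries at most one fixed point is shown to be optimal. Below it, SPCM can converge from an open set to a fixed point that is not a local minimum, contrary to the published convergence theorem. The exact range in which an active set carries at most one *local minimum* is then found in closed form. It is larger precisely when $p>\sqrt2-1$. For $p\le1/2$, the threshold for a local minimum with $r$ degenerate directions is determined for every $r$. Finally, for the recommended values $p=0.5$, $K=0.9$ and every $N\ge5$, we construct $N$ points in the plane on which the error after $t$ iterations is of order $t^{-1/(2N-4)}$, for an open set of initial points. The same lower bound is obtained for the non-sparse algorithm PCM$_2$.

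## I. Introduction

Possibilistic clustering algorithms move each cluster representative, independently of the others, towards a dense region of the data. It is therefore enough to study one representative $\boldsymbol\theta$. For data $X=\{\mathbf x_1,\dots,\mathbf x_N\}\subset\mathbb R^l$, the SPCM algorithm [3] alternately minimizes

$$J(\mathbf u,\boldsymbol\theta)=\sum_{i=1}^N\Big[u_i\|\mathbf x_i-\boldsymbol\theta\|^2+\gamma(u_i\ln u_i-u_i)+\lambda u_i^p\Big],\qquad \lambda=\frac{K\gamma}{p(1-p)e^{2-p}},\tag{1}$$

where $\gamma>0$, $0<p<1$ and $0<K<pe^{2(1-p)}$. The last term sets $u_i=0$ for distant points, and the remaining points form the *active set*. The choice $\lambda=0$ gives the PCM$_2$ algorithm [2]. With several clusters, the $K$ in (1) for cluster $j$ is the user's constant multiplied by $\min_k\gamma_k/\gamma_j$.

Subsequential convergence of possibilistic algorithms to a local minimum or a saddle point was proved in [4]. Koutroumbas, Xenaki and Rontogiannis [1] state more: for any fixed $\gamma$ and any initial point, SPCM and PCM$_2$ converge to a local minimum. Their Remark 5 also gives a range $K\ge\bar K_1$ in which every active set carries at most one fixed point. They give no convergence rate.

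More is known about PCM$_2$, whose iteration is Gaussian mean shift. Its convergence is linear in general and sublinear in limiting cases [5]. Yamasaki and Tanaka [6] prove convergence to a stationary point, with a rate governed by a data-dependent Łojasiewicz exponent. Finiteness of the set of stationary points was recently proved by Wang [7] and extended in [8], [9]. For the Epanechnikov kernel, points on the truncation boundary can stop the iteration away from a mode [10]. We know of no earlier exact worst-case thresholds for SPCM. Nor do we know of examples, for either algorithm, whose rate exponent is of order $1/N$.

In the present work, explicit thresholds $\bar K_1\ge K_1$ and $K_2$ are derived. For $p=1/2$, where $K<1.359\ldots$ is admissible, the main results are as follows.

| Threshold | Above it | Below it |
|---|---|---|
| $\bar K_1\approx1.199$ | At most one fixed point per active set | An open set can converge to a non-minimal fixed point |
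| $K_1\approx1.132$ | At most one local minimum per active set, with linear convergence to it | Both properties can fail |
| $K_2\approx0.945$ | A local minimum has at most one degenerate direction | Error of order $t^{-1/(2N-4)}$ can occur with $N\ge5$ planar points |

The last entry may exclude finitely many values of $K$ for each $N$, but it excludes no algebraic value. The gap between $\bar K_1$ and $K_1$ is caused by the sparsity term. That term yields a fourth-order differential inequality, which remains valid after convexity is lost.

The slow examples are perturbed regular polygons. Symmetric configurations have long been used to create extra modes of Gaussian mixtures [11], [12], and unfolding a degenerate critical point is a standard method of singularity theory [13]. Flat critical points of Gaussian mixtures can also be obtained from Gauss–Hermite quadrature. That requires unequal weights and data of growing diameter, neither of which is available inside an active set.

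Section II reduces SPCM to the study of one scalar function. Section III contains the results for SPCM and Section IV those for PCM$_2$. Section V concludes, and two technical propositions are proved in the Appendix.

## II. The SPCM algorithm and its reduced cost

### A. The updating equations

Multiplying the data by $c$, and $\gamma$ and $\lambda$ by $c^2$, only rescales the iterates. We therefore set $\gamma=2$.

Let $d_i=\|\mathbf x_i-\boldsymbol\theta\|^2$. As shown in [1, Sec. II], $J$ is minimized over $u_i$ by $u_i=w(d_i)$ if $d_i\le R^2$, and by $u_i=0$ otherwise. Here $w(d)$ is the larger root of $d+2\ln w+\lambda pw^{p-1}=0$, and $R$ is determined by $w(R^2)^{1-p}=\lambda(1-p)/2$. The next representative is
$$T(\boldsymbol\theta)=\sum_iu_i\mathbf x_i\Big/W,\qquad W=\sum_iu_i .$$

Put $v=\lambda p(1-p)w^{p-1}/2$. The equation for $w$ becomes
$$ve^{-v}=Ke^{\,p-2+(1-p)d/2},\qquad 0<v<1,\qquad v(R^2)=p.\tag{2}$$
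Thus $v$ is increasing, and $v$ and $w$ are analytic for $d<d_*$, where $d_*>R^2$ is the value at which $v$ reaches $1$. Define
$$a=\frac1{1-v},\qquad \mu=(1-p)(a-1),\qquad \psi(d)=d\,a(d).$$
These functions increase for $d\ge0$, and $\mu(R^2)=p$. Differentiation of (2) gives
$$w'=-aw/2,\qquad a'=\mu a^2/2.\tag{3}$$

Let $\varphi(d)=wd+2(w\ln w-w)+\lambda w^p$. Then $\varphi'=w$ and $\varphi(R^2)=0$. For an index set $A$, write $\Phi_A=\sum_{i\in A}\varphi(d_i)$. The *reduced cost* $\Phi(\boldsymbol\theta)=\min_{\mathbf u}J$ equals $\Phi_A(\boldsymbol\theta)$ for the active set $A=\{i:d_i\le R^2\}$. With $\mathbf y_i=\mathbf x_i-\boldsymbol\theta$,
$$T(\boldsymbol\theta)=\boldsymbol\theta-\frac{\nabla\Phi_A}{2W},\qquad \nabla^2\Phi_A=2\sum_{i\in A}w(d_i)\big(I-a(d_i)\mathbf y_i\mathbf y_i^T\big).\tag{4}$$

Only points $\boldsymbol\theta$ with a nonempty active set are considered. Such a point is called *regular* if no $d_i$ equals $R^2$. Near a regular point the optimal $\mathbf u$ is continuous. Hence a regular $\boldsymbol\theta$ is a local minimum of $\Phi$ if and only if the corresponding pair $(\mathbf u,\boldsymbol\theta)$ is a local minimum of $J$. Below, "local minimum" refers to $\Phi$. The *nullity* of a regular fixed point is the dimension of the kernel of $\nabla^2\Phi$ there.

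### B. The thresholds

By (3),
$$\varphi''=-\tfrac12aw,\qquad \varphi'''=\tfrac14(1-\mu)a^2w,\qquad \varphi''''=-\tfrac18\big(1-(2+p)\mu+3\mu^2\big)a^3w .$$
Let $\Delta$ be the Laplacian along an $r$-dimensional subspace, and let $S$ be the squared norm of the projection of $\mathbf y$ on it. For the function $\varphi(\|\mathbf y\|^2)$ we have
$$\Delta\varphi=2r\varphi'+4S\varphi'',\qquad \Delta^2\varphi=4r(r+2)\varphi''+16(r+2)S\varphi'''+16S^2\varphi''''.$$
In terms of $x=aS\in[0,\psi(\|\mathbf y\|^2)]$, these read
$$\Delta\varphi=2w(r-x),\qquad \Delta^2\varphi=-2aw\,Q(\mu,x),\tag{5}$$
$$Q(\mu,x)=r(r+2)-2(r+2)(1-\mu)x+\big(1-(2+p)\mu+3\mu^2\big)x^2 .$$
In particular $Q(\mu,r)=r\,\Pi_r(\mu)$, where
$$\Pi_r(\mu)=3r\mu^2+(4-pr)\mu-2 .$$

Let $\mu_r$ be the positive root of $\Pi_r$, and define
$$\Lambda_r(v)=v\exp\Big(2-p-v-\tfrac r2(1-p)(1-v)\Big),$$
$$\bar K_r=\Lambda_r(p),\qquad K_r=\Lambda_r\Big(\min\Big\{p,\ \frac{\mu_r}{1-p+\mu_r}\Big\}\Big).\tag{6}$$
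The value $\bar K_1=pe^{2-(1+p)^2/2}$ is the endpoint in [1, Remark 5]. The function $\Lambda_r$ increases on $(0,1)$, so $K_r\le\bar K_r$. The inequality is strict exactly when $\mu_r<p$, that is, when $rp^2+2p>1$.

By (2), $\psi(d)-r$ has the sign of $\Lambda_r(v(d))-K$. Together with (5), this gives two facts.

- **(F1)** If $K\ge\bar K_r$, then $\psi(d)<r$ for all $d<R^2$.
- **(F2)** If $K<\bar K_r$, there is $\rho_r\in(0,R)$ with $\psi(\rho_r^2)=r$, and $K=\Lambda_r(v(\rho_r^2))$. On the sphere of radius $\rho_r$ in $\mathbb R^r$ we have $\Delta\varphi=0$. If $K<K_r$, then $\mu(\rho_r^2)<\mu_r$, so also $\Delta^2\varphi>0$ on this sphere.

## III. Limits of the convergence results for SPCM

The following items are established in turn:

- (A) the exact range of $K$ in which regular fixed points are local minima;
- (B) the thresholds for degenerate local minima;
- (C) the exact range in which an active set has at most one local minimum;
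- (D) a lower bound on the convergence time.

Two local lemmas are needed first.

*Lemma 1:* Every local minimum is a regular fixed point. If its nullity is zero, iterates that converge to it do so at least linearly.

*Proof:* Let $A$ be the active set at a local minimum $\boldsymbol\theta$. Nearby, $\Phi=\sum_{i\in A}\min\{\varphi(d_i),0\}$. If $d_i=R^2$, both $\Phi_A$ and $\Phi_{A\setminus\{i\}}$ dominate $\Phi$ and agree with it at $\boldsymbol\theta$. Both gradients then vanish, although they differ by $2w(R^2)(\boldsymbol\theta-\mathbf x_i)\neq\mathbf 0$. So $\boldsymbol\theta$ is regular, and it is fixed by (4).

If the Hessian is positive definite, (4) shows that the symmetric Jacobian $I-\nabla^2\Phi/(2W)$ of $T$ has its eigenvalues in $[0,1)$. Q.E.D.

Next, let $\boldsymbol\theta^*$ be a regular fixed point in the plane. Suppose that $\Phi_{yy}>0$ in some smooth coordinates $(x,y)$ centered there. Let $y=Y(x)$ solve $\Phi_y=0$, and put $g(x)=\Phi(x,Y(x))$. We say that $\boldsymbol\theta^*$ has *order* $q$ if
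$$g(x)=g(0)+cx^q+O(x^{q+1}),\qquad c\ne0 .$$
In that case $\|\nabla\Phi\|$ is comparable to $|y-Y(x)|+|x|^{q-1}$. Hence $q-1$ is the least exponent $\kappa$ for which $\|\nabla\Phi\|\ge\text{const}\cdot\|\boldsymbol\theta-\boldsymbol\theta^*\|^\kappa$ locally, and $q$ does not depend on the coordinates. On the line we take $g=\Phi$.

A point of odd order is not a local minimum. A point of even order with $c>0$ is a strict local minimum.

*Lemma 2:* Let $\boldsymbol\theta^*$ have order $q\ge3$, with $c>0$ if $q$ is even. Then every neighborhood of $\boldsymbol\theta^*$ contains a nonempty open set of initial points for which
$$\|\boldsymbol\theta^{(t)}-\boldsymbol\theta^*\|\sim C\,t^{-1/(q-2)},\qquad C>0 .$$

*Proof:* Take orthonormal coordinates with the $x$-axis along the kernel of the Hessian, oriented so that $c>0$. Put $\eta=y-Y(x)$. Then $Y'(0)=0$ and, near the origin,
$$\Phi_x=g'(x)+o(1)\eta,\qquad \Phi_y=(\Phi_{yy}(0)+o(1))\eta .$$
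On the open set $\Omega=\{0<x<\delta,\ |\eta|<x^{q-1}\}$, one iteration of (4) gives
$$x^+=x-(c'+o(1))x^{q-1},\qquad |\eta^+|\le(\nu+o(1))x^{q-1}.$$
Here $c'=qc/(2W)>0$ and $\nu=1-\Phi_{yy}/(2W)\in[0,1)$, both evaluated at $\boldsymbol\theta^*$. For small $\delta$, the set $\Omega$ is therefore invariant and $x$ decreases to $0$. Moreover $(x^+)^{2-q}-x^{2-q}\to(q-2)c'$, and $y=O(x^2)$. This proves the claim. On the line, omit $y$. Q.E.D.

### 1) Proof of item (A)

*Theorem 1:* If $K\ge\bar K_1$, each active set carries at most one fixed point, and every regular fixed point is a local minimum of nullity zero. If $K<\bar K_1$, both statements fail for suitable data on the line. In that case there are also distinct data points and an interval of initial points from which SPCM converges to a regular fixed point that is not a local minimum.

*Proof:* Let $K\ge\bar K_1$. By (4) and (F1), $\nabla^2\Phi_A$ is positive definite wherever $d_i<R^2$ for all $i\in A$. This holds at regular points with active set $A$. It also holds on the open segment joining two fixed points with active set $A$. The first sentence follows.

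Let $K<\bar K_1$. Put $f(x)=2xw(x^2)$ and $L=\ln f$ for $x>0$. Then $L'(x)=1/x-xa(x^2)$, so $L''<0$ and $L'(\rho_1)=0$. For $\alpha$ near $\rho_1$, define $\beta$ by $L'(\beta)=-L'(\alpha)$.

Suppose that $L''(\alpha)=L''(\beta)$ for all such $\alpha$. Then $d\beta/d\alpha=-1$, and so $f(x)=f(2\rho_1-x)$ near $\rho_1$. By analyticity this identity persists for $\rho_1\le x<\sqrt{d_*}$. As $x\uparrow\sqrt{d_*}$, we have $f'(x)=2w(1-\psi)\to-\infty$. But $2\rho_1-x$ stays in a compact subset of $(-\sqrt{d_*},\sqrt{d_*})$, where $f'$ is bounded. This contradiction allows us to fix $\alpha\ne\rho_1$ with $\alpha,\beta\in(0,R)$ and $L''(\alpha)\ne L''(\beta)$.

Give the points $-\alpha$ and $\beta$ weights $\sigma$ and $1-\sigma$, chosen so that $\sigma f(\alpha)=(1-\sigma)f(\beta)=:C$. The weighted cost satisfies
$$\Phi'(0)=\Phi''(0)=0,\qquad \Phi'''(0)=C\big(L''(\alpha)-L''(\beta)\big)\ne0 .\tag{7}$$
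For fixed $\sigma$, the Jacobian determinant of $(\Phi'(0),\Phi''(0))$ with respect to $(\alpha,\beta)$ is $-CL'(\alpha)\Phi'''(0)\ne0$. By the implicit function theorem, we may make $\sigma$ rational and adjust $\alpha,\beta$ to preserve (7). The weights now correspond to repeated points. By the same theorem, we may split these into distinct nearby points and translate the two groups to preserve (7).

The origin is then a regular fixed point of order 3, and Lemma 2 applies. Finally, a small translation of the left group gives $\Phi'(0)$ either sign. For one of the two signs, the double zero of $\Phi'$ splits into two fixed points with the same active set. Q.E.D.

*Remark 1:* These examples contradict Lemma 7 and Theorem 2 of [1]. The proof of that lemma tests the Hessian only on vectors close to the stationary point, rather than on all directions.

*Remark 2:* Limits that are not regular can cause a failure for every $K$, in the spirit of [10]. Take $X=\{-\rho,\rho,R\}$ with $\rho<R$ and $\psi(\rho^2)<1$. Iterates starting slightly to the left of $0$ increase to $0$. There the third point becomes active, so $0$ is not a fixed point.

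### 2) Proof of item (B)

The next inequality takes the place of convexity.

*Lemma 3:* Let $\mu_r<p$ and $K\ge K_r$, and assume that $r=1$ or $p\le1/2$. There is a constant $\beta$ such that, for every $r$-dimensional subspace and all $\|\mathbf y\|\le R$,
$$\Delta^2\varphi(\|\mathbf y\|^2)\le\beta\,\Delta\varphi(\|\mathbf y\|^2).\tag{8}$$
Equality requires $K=K_r$ and $\|\mathbf y\|=\rho_r$. If $r=1$, then $0<-\beta R^2<12$.

*Proof:* Write $M=\mu_r$, $E=1-p+M$, $\tau=1-2M$ and $h=\mu-M$, so that $(1-p)a=E+h$. The equation $\Pi_r(M)=0$ is equivalent to $(Mr+2)\tau=MrE$.

Regard $d$ in (2) as a function of $\mu$, through $v=\mu/(1-p+\mu)$. Its derivative is $2(1-p)/\big(\mu(1-p+\mu)^2\big)$. At $\mu=M$ its value is at most $r(1-p)/E$, with equality only for $K=K_r$. Therefore
$$x\le\psi\le(E+h)\Big[\frac rE+\int_M^\mu\frac{2\,ds}{s(1-p+s)^2}\Big]\le(E+h)\Big[\frac rE+\frac2M\Big(\frac1E-\frac1{E+h}\Big)\Big]=r\Big(1+\frac h\tau\Big).\tag{9}$$
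The last inequality replaces $1/s$ by $1/M$, and is valid for both signs of $h$.

Proposition A1 now gives $(E+h)Q\ge\beta_0(x-r)$. By (5), this is (8) with $\beta=\beta_0/(1-p)$. Equality forces $h=0$ and $x=r$, hence $K=K_r$ and $\psi=r$.

For $r=1$, Proposition A1 also gives $0<-\beta_0<6ME$. Using (9) at $d=R^2$, where $E+h=1$, we obtain
$$-\beta R^2=-\beta_0\,\psi(R^2)<6M+12(1-E)=12p-6M<12 .$$
Q.E.D.

*Theorem 2:* Let $r=1$ or $p\le1/2$. If $K>K_r$, every local minimum has nullity less than $r$, for all $N$ and $l$. If $K<K_r$, some data set in $\mathbb R^r$ has a strict local minimum of nullity $r$.

*Proof:* Let $K>K_r$. Suppose that the kernel of the Hessian at a local minimum contains an $r$-dimensional subspace. The point is regular by Lemma 1, and $\Delta\Phi=0$ along the subspace.

If $\mu_r\ge p$, then $K_r=\bar K_r$, and (5) with (F1) gives the contradiction $\Delta\Phi>0$. If $\mu_r<p$, summing (8) over the active points gives $\Delta^2\Phi<0$. On the subspace, however, the cubic Taylor term of $\Phi$ must vanish and the quartic term must be nonnegative. The value of $\Delta^2\Phi$ is a positive multiple of the spherical mean of the quartic term. This is again a contradiction.

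Let $K<K_r$. By [14], the sphere of radius $\rho_r$ in $\mathbb R^r$ contains a finite set $X$ on which every polynomial of degree at most 4 has the same average as on the sphere. For $r=1$, take $X=\{\pm\rho_1\}$. The Taylor polynomial of degree 4 of $\Phi$ at $\mathbf 0$ is then rotation invariant. By (F2), it equals $\Phi(\mathbf 0)+c\|\boldsymbol\theta\|^4$ with $c>0$. Q.E.D.

*Remark 3:* The same example and (F1) show that a regular *fixed point* of nullity $r$ exists if and only if $K<\bar K_r$. As $r\to\infty$ we have $\mu_r\to p/3$, so
$$\ln\frac1{\bar K_r}\sim\frac{(1-p)^2}{2}\,r,\qquad \ln\frac1{K_r}\sim\frac{(1-p)^2}{2(1-2p/3)}\,r .$$
Fix $p\le1/2$ and let $K\to0$. The largest nullity of a local minimum, divided by that of a regular fixed point, then tends to $1-2p/3$. For $p=1/2$ the ratio is two thirds.

### 3) Proof of item (C)

*Theorem 3:* Let $0<p<1$. Every active set of every data set carries at most one local minimum if and only if $K\ge K_1$. For $K>K_1$, convergence to a local minimum is always at least linear. For $K<K_1$, the error can be of order $t^{-1/2}$.

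*Proof:* Let $K\ge K_1$. If $\mu_1\ge p$, uniqueness follows from Theorem 1. Otherwise write $\beta=-\omega^2$ in Lemma 3, with $\omega>0$.

Suppose that two local minima at distance $\delta>0$ share the active set $A$. The second is a convex combination of points within distance $R$ of the first. So $\delta\le R$, and $\omega\delta<\sqrt{12}<2\pi$.

Let $f(s)$, $0\le s\le\delta$, be the second derivative of $\Phi_A$ along the segment joining them. Then
$$f(0)\ge0,\qquad f(\delta)\ge0,\qquad \int_0^\delta f=0 .$$
The segment lies within distance $R$ of each point of $A$. Lemma 3 therefore gives $f''+\omega^2f<0$ at all but finitely many $s$.

The function $\eta(s)=\cos\omega(s-\delta/2)-\cos(\omega\delta/2)$ is positive on $(0,\delta)$ and vanishes at both ends. Also, $\eta''+\omega^2\eta$ is constant. Two integrations by parts give
$$0>\int_0^\delta\eta\,(f''+\omega^2f)=\omega\sin(\omega\delta/2)\,\big(f(0)+f(\delta)\big)\ge0,$$
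a contradiction. The linear rate for $K>K_1$ follows from Theorem 2 and Lemma 1.

Let $K<K_1$ and $X=\{\pm\rho\}$. For $\rho=\rho_1$, the origin is a local minimum of order 4 by (F2), and Lemma 2 gives the rate $t^{-1/2}$. Fix a small $\delta$ with $\rho_1+\delta<R$ and $\Phi(\pm\delta)>\Phi(0)$. A slight increase of $\rho$ preserves these inequalities and makes $\Phi''(0)<0$. Each of $(-\delta,0)$ and $(0,\delta)$ then contains a local minimum at which both points are active. Q.E.D.

### 4) Proof of item (D)

Fix $N\ge5$ and $K<K_2$. Identify the plane with $\mathbb C$, and put $\omega=e^{2\pi i/N}$ and $d=\rho_2^2$. Let $X_0$ be the regular polygon with vertices $x_j=\rho_2\omega^j$. For $X$ near $X_0$, all points are active near the origin, and we may expand
$$\Phi(z)=\sum_{j,k\ge0}c_{j,k}(X)\,z^j\bar z^k .$$
At $X_0$, symmetry gives $c_{j,k}=0$ unless $j\equiv k\pmod N$. Also, (F2) gives $c_{1,1}=0$ and $c_{2,2}>0$.

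With all derivatives evaluated at $d$, put $P_n=n\varphi^{(n)}$ and $Q_n=P_n+2d\varphi^{(n+1)}$. The construction needs the condition
$$P_N\ne0,\qquad D_n:=Q_nP_{N-n}+P_nQ_{N-n}\ne0\quad(2\le n\le N-2).\tag{10}$$

*Lemma 4:* For given $p$ and $N$, condition (10) holds for all but finitely many $K<K_2$. It holds whenever $p$ and $K<K_2$ are algebraic numbers.

*Proof:* By (3), $\varphi^{(n)}/w$ is a polynomial in $a$ with coefficients in $\mathbb Q[p]$. Its value at $a=1$ is $(-1/2)^{n-1}$. Since $d=2/a$, the quantities $P_N/w$ and $aD_n/w^2$ are also such polynomials. None is identically zero, because at $a=1$ we have $P_N\neq0$ and
$$D_n=2P_nP_{N-n}\Big(1-\frac1n-\frac1{N-n}\Big)\ne0 .\tag{11}$$
So only finitely many values of $a=1/(1-v)$ are excluded, and each determines one value $K=\Lambda_2(v)=ve^{1-pv}$.

If $p$ and $K$ are algebraic, then $v$ is transcendental. Otherwise the exponential of the nonzero algebraic number $1-pv$ would be algebraic, contrary to the Hermite–Lindemann theorem. Hence $a$ is not a root of any of these polynomials. Q.E.D.

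*Lemma 5:* Under (10), $c_{N,0}(X_0)\ne0$, and the map
$$X\mapsto(c_{1,1},c_{2,1},c_{1,0},c_{2,0},\dots,c_{N-2,0})\in\mathbb R\times\mathbb C^{N-1}$$
has a surjective differential at $X_0$.

*Proof:* Let $\chi(s)=2\varphi''(s)+s\varphi'''(s)$, which is the derivative of $\varphi'(s)+s\varphi''(s)=w(1-\psi/2)$. With all functions evaluated at $|x_j|^2$,
$$c_{n,0}=\frac{(-1)^n}{n!}\sum_j\bar x_j^n\varphi^{(n)},\qquad c_{1,1}=\sum_jw\,(1-\psi/2),\qquad c_{2,1}=-\frac12\sum_j\bar x_j\chi .$$
The first claim follows from $P_N\neq0$. At $X_0$ we also have $\chi=-w\psi'/2\ne0$ and $c_{2,2}=N(\chi+d\chi')/4$.

Perturb $x_j$ to $x_j(1+\xi_j+i\eta_j)$, with $\xi_j,\eta_j$ real. Put $\hat\xi_n=\sum_j\xi_j\omega^{-jn}$, and define $\hat\eta_n$ likewise. Up to nonzero real factors, the first-order variations are
$$\delta c_{1,1}:\ \hat\xi_0,\qquad \delta c_{n,0}:\ Q_n\hat\xi_n-iP_n\hat\eta_n,\qquad \delta c_{2,1}:\ (\chi+2d\chi')\hat\xi_1-i\chi\hat\eta_1 .$$
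The Fourier modes $0\le n\le N/2$ can be chosen independently.

- Mode $0$ controls $c_{1,1}$.
- Mode $1$ controls $(c_{1,0},c_{2,1})$. Indeed $P_1=w$ and $Q_1=-w$, so the determinant is $2iw(\chi+d\chi')\ne0$.
- For $2\le n<N/2$, mode $n$ controls $(c_{n,0},\bar c_{N-n,0})$, with determinant $iD_n\neq0$.
- For $n=N/2$, the numbers $\hat\xi_n,\hat\eta_n$ are real. They control $c_{n,0}$ because $2P_nQ_n=D_n\ne0$.

Q.E.D.

At $X_0$, the Taylor polynomial of degree $N$ is $\text{const}+f(|z|^2)+2\operatorname{Re}(cz^N)$. Here $c=c_{N,0}(X_0)$, and $f(s)=c_{2,2}s^2+\cdots$ is a polynomial. The next lemma removes the mixed terms that Lemma 5 does not control.

*Lemma 6:* Under (10), there is a local change of the coordinate $z$, depending smoothly on $X$ and equal to the identity at $X_0$, after which
$$\Phi=\text{const}+f(|z|^2)+b_0|z|^2+2\operatorname{Re}\Big(b_*z|z|^2+\sum_{n=1}^Nb_nz^n\Big)+O(|z|^{N+1}).\tag{12}$$
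The map $X\mapsto(b_0,b_*,b_1,\dots,b_{N-2})$ vanishes at $X_0$ and has a surjective differential there.

*Proof:* Let $\mathcal Q$ be the space of products of $|z|^2$ with real polynomials whose terms have degrees $2,\dots,N-2$. The real polynomials of degree at most $N$ are the direct sum of $\mathcal Q$, the constants, and the terms in (12) that carry a coefficient $b$.

Consider the changes $z\mapsto z+V(z)$, where $V$ is a polynomial vector field with terms of degrees $1,\dots,N-3$. At $X_0$, the first-order variation of $\Phi$ is $\nabla\Phi\cdot V$. If $V$ is homogeneous of degree $k$, this equals $4c_{2,2}|z|^2\operatorname{Re}(\bar zV)$ plus terms of higher degree, because $N\ge5$. Every real homogeneous polynomial of degree $k+1$ has the form $\operatorname{Re}(\bar zV)$. By induction on the degree, the $\mathcal Q$-component of the variation is therefore onto $\mathcal Q$.

The implicit function theorem gives a smooth $V(X)$, with $V(X_0)=0$, that keeps the $\mathcal Q$-component equal to $f(|z|^2)$. This proves (12).

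At $X_0$, all terms of $\nabla\Phi\cdot V$ of degree less than $N$ lie in $\mathcal Q$. Hence $(b_0,b_*,b_1,\dots,b_{N-2})$ has the same differential as the map in Lemma 5. Q.E.D.

The lower bound can now be stated.

*Theorem 4:* Let $N\ge5$ and $K<K_2$, and assume (10). These hypotheses hold for $p=0.5$, $K=0.9$ and every $N\geq5$. For each $q\in\{2N-2,\,2N-3\}$, there are $N$ distinct points in the plane, a regular fixed point $\boldsymbol\theta^*$, and a nonempty open set of initial points in the convex hull of the data, for which
$$\|\boldsymbol\theta^{(t)}-\boldsymbol\theta^*\|\sim C\,t^{-1/(q-2)} .$$
The constant $C>0$ depends on the data. For $q=2N-2$ the limit is a strict local minimum. For $q=2N-3$ it is not a local minimum.

*Proof:* We first create a nearly flat circular valley. For small $s$ and $\boldsymbol\sigma$ in a bounded subset of $\mathbb C^{N-2}$, Lemma 6 provides a smooth family $X(s,\boldsymbol\sigma)$ with
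$$b_0=-f'(s^2),\qquad b_*=0,\qquad b_n=s^{N-n}\sigma_n\quad(1\le n\le N-2).$$
All these values are $O(s^2)$, so the family can be taken with $X-X_0=O(s^2)$. Consequently $b_{N-1}=O(s^2)$ and $b_N=c+O(s^2)$.

Substitute $z=s\varrho e^{i\alpha}$ in (12). Up to an additive constant,
$$s^{-4}\Phi=U(\varrho,s)+s^{N-4}\big(H_{\boldsymbol\sigma}(\varrho,\alpha)+sG\big),$$
where $G$ is smooth in $(\varrho,\alpha,s,\boldsymbol\sigma)$, also at $s=0$, and
$$U=\frac{f(s^2\varrho^2)-f'(s^2)s^2\varrho^2}{s^4},\qquad H_{\boldsymbol\sigma}=2\operatorname{Re}\Big(c\varrho^Ne^{iN\alpha}+\sum_{n=1}^{N-2}\sigma_n\varrho^ne^{in\alpha}\Big).$$
We have $U_\varrho(1,s)=0$ and $U_{\varrho\varrho}(1,0)=8c_{2,2}>0$. So there is a nondegenerate minimum in $\varrho$, at $\varrho=1+s^{N-4}\varrho_1(\alpha,s,\boldsymbol\sigma)$ with $\varrho_1$ smooth. The value at this minimum is $U(1,s)+s^{N-4}g(\alpha,s,\boldsymbol\sigma)$, where $g$ is smooth and
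$$g(\alpha,0,\boldsymbol\sigma)=H_{\boldsymbol\sigma}(1,\alpha).$$

Next we choose the profile along the valley. Put
$$h(\alpha)=\begin{cases}(1-\cos\alpha)^{N-1}(N-1+\cos\alpha),&q=2N-2,\\ (1-\cos\alpha)^{N-2}(N-2+\cos\alpha)\sin\alpha,&q=2N-3.\end{cases}$$
This is a trigonometric polynomial of degree $N$. It vanishes at $0$ to order exactly $q$, with positive leading Taylor coefficient. Its harmonic of order $N-1$ is zero, because with $\zeta=e^{i\alpha}$,
$$(1-\cos\alpha)^j=(-\tfrac12)^j(\zeta^j-2j\zeta^{j-1}+\cdots),\qquad j+\cos\alpha=\tfrac12(\zeta+2j+\zeta^{-1}),$$
and $\sin\alpha$ has no constant term. Since $c\ne0$, we can choose $C_0>0$ and $\alpha_0$ to match the harmonic of order $N$, and then $\boldsymbol\sigma^0$ so that
$$H_{\boldsymbol\sigma^0}(1,\alpha)=\text{const}+C_0\,h(\alpha-\alpha_0).$$

It remains to make this degeneracy exact for $s>0$. The affine map
$$\boldsymbol\sigma\mapsto\big(\partial_\alpha^jH_{\boldsymbol\sigma}(1,\alpha_0)\big)_{j=1}^{2N-4}\in\mathbb R^{2N-4}$$
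is bijective, since a nonzero trigonometric polynomial of degree at most $N-2$ has no zero of order $2N-3$.

For $q=2N-3$, the implicit function theorem therefore solves the equations $\partial^j_\alpha g=0$, $1\le j\le q-1$, for $\boldsymbol\sigma$, at $\alpha=\alpha_0$ and small $s$. For $q=2N-2$ there is one more equation, and we take $\alpha$ as one more unknown. Its column in the Jacobian is $(0,\dots,0,C_0h^{(q)}(0))^T$, so the Jacobian is again invertible. In both cases $\partial_\alpha^qg>0$ at the solution, by continuity.

Fix a small $s>0$. In the coordinates $(\alpha,\varrho)$ we have obtained a fixed point of order $q$. It is close to the center of the polygon, so it is regular and interior to the convex hull. Lemma 2 completes the proof. The values $p=0.5$, $K=0.9$ are covered by Lemma 4, since $K_2>0.94$ for $p=0.5$. Q.E.D.

*Remark 4:* In the first example, reaching distance $\varepsilon$ from the limit takes $\Theta(\varepsilon^{-(2N-4)})$ iterations as $\varepsilon\to0$, with constants depending on the data. Two dimensions are necessary. On the line, convergence of SPCM to a regular point has a rate exponent that does not depend on $N$ (Proposition A2).

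## IV. The case of the PCM$_2$ algorithm

For $\lambda=0$ we have $w=e^{-d/2}$, $a=1$, $\mu=0$ and $R=\infty$. Equations (3)–(5) remain valid, and every point is regular. On the circle of radius $\rho_2=\sqrt2$, equation (5) gives $\Delta\varphi=0$ and $\Delta^2\varphi=8w>0$. Condition (10) holds by (11). These are the only properties used in Lemmas 2, 5 and 6 and in the proof of Theorem 4. After rescaling, we obtain the following.

*Theorem 5:* Let $\gamma>0$ and $N\ge5$. There are $N$ distinct points in the plane on which PCM$_2$ converges, from a nonempty open set, to a strict local minimum with error asymptotic to $Ct^{-1/(2N-4)}$. There are also $N$ distinct points on which it converges, from a nonempty open set, to a point that is not a local minimum, with error asymptotic to $C't^{-1/(2N-5)}$.

Thus the saddle-point alternative in [4] cannot be removed, as [1, Theorem 3] asserts, even for almost every initial point. Moreover, the exponent in the rate bounds of [6] for Gaussian mean shift must deteriorate at least as fast as $1/N$. This is so already for equally weighted planar data whose diameter is bounded relative to the bandwidth.

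## V. Conclusion

The range $K\ge\bar K_1$ of [1] is exactly the range in which all regular fixed points of SPCM are local minima. Uniqueness of the local minimum on an active set extends exactly to $K\ge K_1$, which is a larger range when $p>\sqrt2-1$. The recommended parameters lie outside both ranges. For them, no polynomial convergence rate holds with an exponent independent of $N$.

The degenerate examples use specially chosen data and a prescribed $\gamma$. Nothing is claimed about typical data or about initialization by fuzzy c-means. It remains open whether $2N-4$ is the largest exponent possible in the plane, and whether $K_2$ is the exact threshold for exponents that grow with $N$.

## Appendix

*Proposition A1:* Let $M=\mu_r<p$, and let $r=1$ or $p\le1/2$. Put
$$n=r+2,\quad E=1-p+M,\quad \tau=1-2M,\quad b=3rM+2/M,\quad \beta_0=E(b\tau-2nM).$$
If $\mu=M+h>0$ and $0\le x\le r(1+h/\tau)$, then
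$$(E+h)\,Q(\mu,x)\ge\beta_0(x-r),$$
with equality only for $h=0$ and $x=r$. For $r=1$, also $0<-\beta_0<6ME$.

*Proof:* Since $\Pi_r(1/2)>0$, we have $M<1/2$. The identity $rM(3M-p)=2-4M$ then gives $p<3M$. Also $M<E<1$, $b=\Pi_r'(M)=6rM+4-pr$, and $\Pi_r(\mu)=bh+3rh^2$.

Let $Z$ be the left side of the inequality minus the right side. For $x>0$, put $\zeta=1-r/x$. Then
$$\frac{rQ}{x^2}=n\zeta^2-2n\mu\zeta+bh+3rh^2,\qquad \frac{r(x-r)}{x^2}=\zeta(1-\zeta).$$
Expanding gives the identity
$$\frac{rZ}{x^2}=Eb\,(h-\tau\zeta-h\zeta)+A\zeta^2-Bh\zeta+Ch^2+hS,\tag{13}$$
where
$$A=E\tau(n+b),\quad B=2n(E+M)-Eb,\quad C=b+3rE,\quad S=n(\zeta-h)^2+2(r-1)h^2\ge0 .$$
The upper bound on $x$ is equivalent to $h-\tau\zeta-h\zeta\ge0$, so the first term of (13) may be dropped. For $x=0$ we have instead $Z=r(A+nh)$.

*Case $r=1$.* Here $\sqrt2-1<p<1$, and $M$ increases with $p$, so $0.414<M<0.458$. Hence $5.74<b<6.08$, and
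$$A\ge M\tau(3+b)=2-M-3M^2-6M^3>0.336,$$
$$0<B=6M+E(6-b)<3.01,\qquad C\ge6M+2/M>7.11,$$
$$A/\tau\ge3M^2+3M+2>3.7 .$$
Thus $4AC>B^2$, which settles $x>0$, $h\ge0$.

Let $x>0$ and $h<0$. The constraint $\tau\zeta\le h(1-\zeta)$ gives $\zeta<0$. With $\nu=h/\zeta>0$, it reads $h\ge\nu-\tau$. So $\nu<\tau<1$ and $S=3\zeta^2(1-\nu)^2\le3\zeta^2$. By (13),
$$\frac{rZ}{x^2}\ge\zeta^2\big(A-B\nu-3(\tau-\nu)\big)\ge\zeta^2(A-3.01\,\tau)>0 .$$
For $x=0$ we have $h\ge-\tau$, and so $Z\ge A-3\tau>0$. Finally, $0<b\tau<1.05<6M$, which gives the bounds on $\beta_0$.

*Case $r\ge2$, $p\le1/2$.* Here $\Pi_r(0.38)>0$, so $M<0.38$. Since $hS\ge-MS$, the right side of (13) is at least $A'\zeta^2-B'h\zeta+C'h^2$, where
$$A'=A-nM,\qquad B'=Er(2+p-6M),\qquad C'=3rE+2/M .$$
Put $\Gamma(M)=1+M-4M^2-12M^3$. From $E\ge1/2+M$ we get
$$A'\ge\tfrac r2\,\Gamma(M)+\big[(1-4M^2)(1+1/M)-2M\big]>\tfrac r2\,\Gamma(M).$$
Since $E<1$, the quadratic form is positive definite provided that
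$$6\,\Gamma(M)>(2+p-6M)^2 .\tag{14}$$
The function $\Gamma$ is concave, and $0<2+p-6M\le\min\{2,\ 5/2-6M\}$. On the intervals $(0,1/4]$, $[1/4,1/3]$ and $[1/3,0.38]$, the left side of (14) exceeds $4.8$, $2.6$ and $0.8$, respectively. The right side is at most $4$, $1$ and $1/4$. So (14) holds. For $x=0$, we have $Z>rA'>0$. Q.E.D.

*Proposition A2:* For each admissible $p$ and $K$ there is an integer $n\ge2$ with the following property. For any data on the line, SPCM iterates that converge to a regular point have error $O(t^{-1/(2n-2)})$.

*Proof:* Put $\alpha=1/(1-p)$, and let $\zeta<1/e$ be the right side of (2). The function $w$ is a positive multiple of $\zeta^{-\alpha}e^{-\alpha v}$. Lagrange inversion (see [15]) gives
$$e^{-\alpha v}=\sum_{k\ge0}(-\alpha)(k-\alpha)^{k-1}\frac{\zeta^k}{k!},\qquad|\zeta|<1/e .$$
A term with $k=\alpha$, if present, is zero. Integrating $\varphi'=w$, we obtain
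$$\varphi(x^2)=\text{const}+\sum_kC_ke^{\beta_kx^2},\qquad \beta_k=\frac{k-\alpha}{2\alpha}\ge-\frac12,$$
with $C_k<0$ whenever $\beta_k>0$.

The derivative of order $2n$ of $e^{\beta x^2}$ is $\beta^nL_n(\beta x^2)e^{\beta x^2}$, where $L_n$ is a polynomial with positive coefficients. The finitely many terms with $\beta_k<0$ contribute at most $C2^{-n}L_n(x^2)$. One fixed term with $\beta_k\ge1$ contributes at most $-|C_k|L_n(x^2)$, and all remaining terms are negative. So, for some $n$ depending only on $p$ and $K$, the derivative of order $2n$ of $\varphi(x^2)$ is negative on $[-R,R]$.

A regular limit is a fixed point, and its order $q$ is thus at most $2n$. Suppose that the iterates are not eventually constant. If $q=2$, then $T'\ge0$ and $T'\ne1$ at the limit, so convergence forces $T'<1$ and is at least linear. If $q\ge3$, the iterates eventually stay on one side of the limit, and the scalar recursion in the proof of Lemma 2 gives error $O(t^{-1/(q-2)})$. Q.E.D.
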